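# Sharp Sampling Rates for a Linear Continuous Transportation Problem

Claude

*Autonomous unpublished manuscript*

The largest mass that can be moved from one distribution in $\mathbb R^d$ to another, within a fixed distance $D>0$, is approximated by using $n$ random points of each. For bounded densities with bounded support we prove that the worst-case mean error has exact order $n^{-1/2}$ if $d=2$, $n^{-1/2}(\log n)^{3/4}$ if $d=3$, and $n^{-2/(d+1)}$ if $d\ge4$. We also find the exact worst-case order for the $\infty$-Wasserstein distance, when that distance is bounded away from zero and the densities are bounded above and below on convex bodies with $C^2$ boundary. As an application we determine the order of the discrepancy of uniform random points with respect to convex sets in $\mathbb R^3$.

## 1. INTRODUCTION

The question studied here comes from the earth-moving problem of Andjel, Lopes, and Martinez [1].

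Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$, $d\ge2$. Denote by $z(\mu,\nu,D)$ the largest total mass of a nonnegative measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ such that

$$\pi\{|x-y|>D\}=0,\qquad \pi(\,\cdot\times\mathbb R^d)\le\mu,\qquad \pi(\mathbb R^d\times\cdot\,)\le\nu .$$

The least $D$ for which $z=1$ is the $\infty$-Wasserstein, or bottleneck, distance $W(\mu,\nu)$.

In [1], $z$ is a volume of soil and $D$ is the longest affordable haul. It is shown there that two linear programs on a grid enclose $z$ and converge to it; no rate is given. The number $z/2$ is also the least error of a classifier for two equally likely classes whose input may be perturbed by $D/2$ [2]. We ask how accurately $z$ and $W$ are found when the grid is replaced by random samples.

The classical matching theorems compare a measure with its own empirical measure $\mu_n$. For densities bounded above and below on a regular domain, $W(\mu_n,\mu)$ has order $n^{-1/2}(\log n)^{3/4}$ if $d=2$ and $(\log n/n)^{1/d}$ if $d\ge3$ [9, 12, 15]. The triangle inequality transfers these bounds to two different measures, and we know of no better general estimate. We show that for different measures the critical dimension moves from two to three, and that the exponent $1/d$ becomes $2/(d+1)$ for $d\ge3$.

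For smooth transportation costs, faster rates were obtained in [6, 13] by combining the semiconcavity of dual solutions with Bronshtein's entropy bound [4]. We borrow that idea, although those results cover neither the discontinuous cost defining $z$ nor $W$. The exponent $2/(d+1)$ is familiar from convex sets [11, 18] and set estimation [21]. Limit theorems for adversarial risks are studied in [10]. In dimension three our upper bound follows Talagrand's principle that square-summable approximation errors improve chaining [19], and our lower bound adapts the multiscale construction of Shor [14].

We use the following notation. The Euclidean norm is $|\cdot|$, and $A^r$ is the union of the closed balls of radius $r$ centered in $A$. The class of all sets $A^r$, with $A$ open or closed, is $\mathcal V_r$. Note that $\mathcal V_D\subset\mathcal V_r$ for $D\ge r$. The letters $c,C$ denote positive constants independent of $n$. Suprema over uncountable classes are understood with outer probability. Strassen's theorem [17] states that

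$$1-z(\mu,\nu,D)=\sup_{A\text{ closed}}\,[\mu(A)-\nu(A^D)].\tag{1}$$

## 2. MAIN RESULTS

Let $X_1,\dots,X_n$ have law $\mu$ and $Y_1,\dots,Y_n$ have law $\nu$, all independent, with $n\ge2$. Call their empirical measures $\mu_n$ and $\nu_n$. Put

$$\varepsilon_n=\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}(\log n)^{3/4},&d=3,\\ n^{-2/(d+1)},&d\ge4,\end{cases}
\qquad
\varepsilon_n^*=\begin{cases}\varepsilon_n,&d=2,3,\\ (\log n/n)^{2/(d+1)},&d\ge4.\end{cases}$$

Let $K_0$ be the unit ball. Let $\mathcal P$ be the class of pairs $(\mu,\nu)$ carried by $K_0$ and $K_0+e_d$, respectively, with densities there between $1/C_0$ and $C_0$. Here $C_0$ is a sufficiently large constant depending only on $d$.

**THEOREM 1.** (a) *Let $\mu$ and $\nu$ have bounded densities with bounded support, and let $r>0$. Then*

$$E\sup_{D\ge r}|z(\mu_n,\nu_n,D)-z(\mu,\nu,D)|\le C\varepsilon_n ,$$

*where $C$ depends only on $d$, $r$, the bound on the densities, and the diameters of the supports.*

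(b) *For every large $n$ there is a pair in $\mathcal P$ with $z(\mu,\nu,1)=1$ and $Ez(\mu_n,\nu_n,1)\le1-c\varepsilon_n$.*

(c) *If $d\ge4$ and $n$ is large, every estimator of $z(\mu,\nu,1)$ based on the two samples has mean error at least $c\varepsilon_n/\log n$ for some pair in $\mathcal P$.*

**THEOREM 2.** (a) *Let $\mu$ and $\nu$ be carried by convex bodies $K$ and $L$ with $C^2$ boundary, with densities there bounded above and below by positive constants. If $W(\mu,\nu)\ge r>0$, then*

$$E|W(\mu_n,\nu_n)-W(\mu,\nu)|\le C\varepsilon_n^*,$$

*where $C$ depends only on $K$, $L$, $r$, and the bounds on the densities.*

(b) *For large $n$ the left side is at least $c\varepsilon_n^*$ for the following pairs, all of which have $W(\mu,\nu)=1$: the pair of Theorem 1(b) if $d=2,3$, and the uniform measures on concentric balls of radii $1$ and $2$ if $d\ge4$.*

The pair in Theorem 1(b) may depend on $n$, so sharpness refers to the worst case in a fixed class of densities.

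The proofs rest on seven lemmas. Lemmas 1–3 bound the sampling error on $\mathcal V_r$. Lemmas 4 and 5 compare that error with the mass gained by enlarging a set. Lemmas 6 and 7 construct the examples.

For $\Lambda\ge1$, let $\mathcal U_\Lambda$ be the set of functions $u$ on $[-1,2]^{d-1}$ such that $|u|\le\Lambda$ and $u(\theta)+\Lambda|\theta|^2/2$ is convex. Put $N_j=2^{j(d-1)}$.

**LEMMA 1.** *For $j\ge0$ there is a set $F_j$ of functions on $[0,1]^{d-1}$, with $\log\#F_j\le CN_j$, such that every $u\in\mathcal U_\Lambda$ is uniformly within $4^{-j}$ of a member of $F_j$ on that cube. If $d=3$, the sets can be chosen so that also*

$$\sum_{j\ge0}\Big(4^j\min_{f\in F_j}\|u-f\|_{L^1([0,1]^2)}\Big)^2\le C\qquad\text{for all }u\in\mathcal U_\Lambda.\tag{2}$$

*Proof.* The convex functions $u+\Lambda|\theta|^2/2$ are uniformly bounded and uniformly Lipschitz on $[-\frac12,\frac32]^{d-1}$. By Bronshtein's theorem [4], such a class has uniform $\eta$-nets of logarithmic size at most $C\eta^{-(d-1)/2}$. This is the first assertion. For $d=3$ we enlarge these nets.

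Let $\chi$ be a fixed smooth function, equal to $1$ on $[0,1]^2$ and supported in $(-\frac12,\frac32)^2$. The derivatives $\partial_i^2(\chi u)$ are measures of total variation at most $C$.

Take a compactly supported orthonormal $C^1$ wavelet basis with three vanishing moments [7]. Each of its three tensor wavelets has the form $\psi_e=\partial_i^2g_e$, where $i=i(e)$ and $g_e$ is $C^1$, compactly supported, and of integral zero. Level $k$ of the expansion of $\chi u$ is therefore

$$4^{-k}\sum_{q,e}c_{kqe}\,\psi_e(2^k\theta-q),\qquad c_{kqe}=4^k\int g_e(2^k\theta-q)\,d\big(\partial_i^2(\chi u)\big).$$

It involves a fixed set of at most $C4^k$ indices. The finitely many coefficients of the scaling function are bounded, and we count them in level $0$. Put

$$a_k=\Big(4^{-k}\sum_{q,e}|c_{kqe}|^{3/4}\Big)^{4/3}.$$

We claim that $\sum a_k^2\le C$. Let $Q_{kq}=2^{-k}(q+[0,1)^2)$, and consider the operator with $\ell^2$-valued kernel

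$$\big(4^kg_e(2^ky-q)\,1_{Q_{kq}}(x)\big)_{k,q}.$$

It is bounded on $L^2$, because the normalized dyadic dilates and translates of a compactly supported $C^1$ function of integral zero satisfy Bessel's inequality up to a constant. The $y$-gradient of the kernel has norm at most $C|x-y|^{-3}$. By the Calderón–Zygmund theorem [16] the operator is of weak type $(1,1)$. This bound passes to measures by mollification and Fatou's lemma.

Hence, if $S_k^2=\sum_{q,e}c_{kqe}^21_{Q_{kq}}$, the function $S=(\sum S_k^2)^{1/2}$ is bounded in weak $L^1$. Its support is bounded, so $\|S\|_{3/4}\le C$. The reverse Minkowski inequality in $L^{3/8}$ now gives the claim:

$$\sum a_k^2\le C\sum\|S_k\|_{3/4}^2\le C\|S\|_{3/4}^2\le C.$$

Let $\alpha_k$ be the least number in $2^{\mathbb Z}$ that is at least $a_k+1/(k+1)$. Then $\sum\alpha_k^2\le C$. Given $j$, round each $c_{kqe}$ toward zero to an integer multiple $m_{kqe}\tau_k$ of $\tau_k=\alpha_k8^{k-j}$. The $L^1$ error at level $k$ is at most

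$$C16^{-k}\sum_{q,e}\min(|c_{kqe}|,\tau_k)\le C4^{-k}\min(\tau_k,\tau_k^{1/4}\alpha_k^{3/4})\le C4^{-j}2^{-|k-j|}\alpha_k .$$

By Young's inequality for sequences, the rounded expansions satisfy (2).

It remains to count them. We have

$$\sum_{q,e}|m_{kqe}|^{3/4}\le R_k:=4^j2^{-(k-j)/4}.$$

In particular all levels $k>9j$ vanish. For any $\lambda>0$, the logarithm of the number of integer vectors satisfying this inequality is at most

$$\lambda R_k+C4^k\log\sum_{l\in\mathbb Z}e^{-\lambda|l|^{3/4}}.$$

For $k\le j$, the choice $\lambda=2^{-9(j-k)/4}$ gives $C4^k(1+j-k)$. For $k>j$, the choice $\lambda=2(k-j)$ gives $C4^j(k-j)2^{-(k-j)/4}$. These bounds add up to at most $C4^j$. Finally, each $\alpha_k$ with $k\le9j$ has at most $C\log(k+2)$ possible values, which adds at most $C4^j$ to the logarithm of the count. ∎

Call a subset of $[0,1]^d$ a *patch* if, after a symmetry of the cube, it lies between $\{(\theta,s):s<u(\theta)\}$ and $\{(\theta,s):s\le u(\theta)\}$ for some $u\in\mathcal U_\Lambda$. Both subgraphs are taken within the cube.

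**LEMMA 2.** *Let $Z_1,\dots,Z_n$ be independent random points such that $\sum_iP(Z_i\in G)\le m\operatorname{vol}(G)$ for all measurable $G\subset[0,1]^d$, where $m\ge2$. Put*

$$S(G)=\sum_i[1_G(Z_i)-P(Z_i\in G)].$$

*For $t\ge1$, with probability at least $1-e^{-t}$, every union $G$ of at most $2d$ patches satisfies*

$$|S(G)|\le C(m\varepsilon_m+\sqrt{mt}+t).$$

*Proof.* Let $\mathcal A_j$ consist of the unions of at most $2d$ subgraphs, in any orientations, of functions $f$ or $f\pm2\cdot4^{-j}$ with $f\in F_j$. The empty union is included. Then $\log\#\mathcal A_j\le CN_j$. By Lemma 1, for each $G$ there are $G_j^-,G_j^+,G_j\in\mathcal A_j$ with

$$G_j^-\subset G\subset G_j^+,\qquad \operatorname{vol}(G_j^+\setminus G_j^-)\le C4^{-j},\qquad \operatorname{vol}(G\triangle G_j)\le4^{-j}b_j .$$

Here $b_j=b_j(G)\le C$, and $\sum b_j^2\le C$ if $d=3$.

Let $j_0$ be the least index with $N_{j_0}\ge t$. Let $J$ be the least index $\ge j_0$ with $2^{J(d+1)}\ge m$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,

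$$|S(B)-S(B')|\le C\Big(\sqrt{m\operatorname{vol}(B\triangle B')N_j}+N_j\Big)$$

for all $j\ge j_0$ and all $B,B'\in\mathcal A_j\cup\mathcal A_{j+1}$. On this event $|S(G_{j_0})|\le C(\sqrt{mt}+t)$, and

$$|S(G_J)-S(G_{j_0})|\le C\sum_{j_0\le j<J}\Big(\sqrt m\,2^{j(d-3)/2}(b_j+b_{j+1})^{1/2}+N_j\Big)\le Cm\varepsilon_m .$$

For $d\ne3$ the last step sums geometric series. For $d=3$ it uses Hölder's inequality in the form $\sum_{j\le J}b_j^{1/2}\le C(J+1)^{3/4}$.

Finally, $S(G)$ lies between $S(G_J^-)-Cm4^{-J}$ and $S(G_J^+)+Cm4^{-J}$. Therefore

$$|S(G)-S(G_J)|\le C(m4^{-J}+N_J)\le C(m\varepsilon_m+t).\qquad∎$$

**LEMMA 3.** *If $\mu$ has a bounded density with bounded support, then for $t\ge1$, with probability at least $1-e^{-t}$,*

$$\sup_{V\in\mathcal V_r}|\mu_n(V)-\mu(V)|\le C(\varepsilon_n+\sqrt{t/n}).$$

*Proof.* Cover the support by nonoverlapping cubes of side $c_dr$, with $c_d$ small, and fix one of them. If a ball of radius $r$ and center $a$ meets the cube without containing it, its boundary passes through a point $x$ of the cube. Some coordinate of $x-a$ has absolute value at least $r/\sqrt d$, say $x_d-a_d\ge r/\sqrt d$.

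Within the cube, the ball is then the subgraph of $a_d+(r^2-|\theta-a'|^2)^{1/2}$, where $a=(a',a_d)$. After the cube is rescaled to $[0,1]^d$, this function belongs to $\mathcal U_\Lambda$ with $\Lambda=\Lambda(d)$. The class $\mathcal U_\Lambda$ is closed under suprema. Grouping the balls by the $2d$ possible directions, we see that every $V\in\mathcal V_r$ meets the cube in a union of at most $2d$ patches.

Apply Lemma 2 in each cube with $m=Cn$. The term $t/n$ can be dropped because the supremum is at most $1$. ∎

In the next two lemmas $L$ and $\nu$ are as in Theorem 2, with the origin interior to $L$. Identify each of the $2d$ hyperplanes $\{x_i=\pm1\}$ with $\mathbb R^{d-1}$, and let $\gamma(\theta)$ be the radial projection of $\theta$ on $\partial L$. This gives $2d$ charts $\Phi(\theta,s)=(1-s)\gamma(\theta)$ of class $C^2$. The images of $[-1,1]^{d-1}\times[0,1]$ tile $L$.

Constants $s_0<\frac12$ and $H$ will be fixed in the proof of Lemma 4. A *box* of width $w\le1$ is a set

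$$B=\Phi\big(Q\times[0,\min(Hw^2,s_0)]\big),$$

where $Q\subset[-2,2]^{d-1}$ is a closed dyadic cube of side $w=w_B$. There are at most $Cw^{1-d}$ such boxes, each of mass at most $Cw^{d+1}$. A subset of $B$ is called a patch if it becomes one, with $\Lambda=1$, when $Q\times[0,Hw^2]$ is rescaled to the unit cube.

**LEMMA 4.** *There is $\varepsilon_0\in(0,1)$ such that, if $0<\varepsilon\le\varepsilon_0$ and $V\in\mathcal V_r$ is closed with $\nu(V)\le\frac34$, one of the following holds.*

(i) $\nu(V^\varepsilon\setminus V)\ge c_0\varepsilon$.

(ii) *There are two finite families $\mathcal B,\mathcal B^*$, each consisting of nonoverlapping boxes of width at least $c\sqrt\varepsilon$. The sets $V$ and $V^\varepsilon$ meet all these boxes in patches, $\mathcal B$ covers $V\cap L$, and*

$$\nu\big(B\cap(V^\varepsilon\setminus V)\big)\ge c_0\varepsilon w_B^{d-1}\quad(B\in\mathcal B^*),\qquad \sum_{\mathcal B}w_B^{d-1}\le C\sum_{\mathcal B^*}w_B^{d-1}.$$

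*Proof.* Choose $s_0$ so that, whenever a ball of radius $r$ and center $a$ misses $(1-s_0)L$,

$$(a-x)\cdot x\ge c\quad\text{at all points $x$ common to the ball and }L.\tag{3}$$

This is possible by compactness. Indeed, as $s_0\to0$, a limiting ball touches $L$ from outside at $x$. Then $(a-x)/r$ is the outer normal at $x$, whose scalar product with $x$ is bounded below.

Suppose first that $V^\varepsilon$ meets $(1-s_0)L$. If $\varepsilon_0$ is small, $V\cap L$ contains a ball of fixed radius. If $\nu(V^\varepsilon)\ge\frac78$, then (i) is clear. Otherwise the function $\min(1,\operatorname{dist}(x,V)/\varepsilon)$ takes each of the values $0$ and $1$ on a part of $L$ of volume at least $c$. The $L^1$ Poincaré inequality on $L$ then gives (i).

Suppose now that $V^\varepsilon$ misses $(1-s_0)L$. Work in one chart, with $\theta\in[-3,3]^{d-1}$. By (3), a ball of radius $r$ contained in $V^\varepsilon$ meets the segment $\Phi(\theta,[0,1])$ either in an interval $0\le s\le u_a(\theta)$ or not at all. In the latter case put $u_a(\theta)=0$.

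By (3) and the implicit function theorem, $u_a$ is continuous, and it has uniformly bounded second derivatives where it is positive. At its zeros it is supported from below by the zero function. Hence $u_a+\Lambda|\theta|^2/2$ is convex for a fixed $\Lambda\ge1$. The same is true of the suprema $u$ and $U$ of these functions over the balls in $V$ and in $V^\varepsilon$, an empty supremum being $0$.

If the segment over $\theta$ meets $V$, then $U(\theta)\ge u(\theta)+c_1\varepsilon$, where $c_1=1/\max|\gamma|$. If it does not, then $u(\theta)=0$. Thus

$$U-u\ge c_1\varepsilon/2\quad\text{wherever}\quad U\ge c_1\varepsilon/2.\tag{4}$$

Select the maximal dyadic cubes $Q\subset[-1,1]^{d-1}$ whose side $w$ satisfies

$$\max_{3Q}U\ge\max(c_1\varepsilon,\Lambda w^2),$$

where $3Q$ is the concentric triple of $Q$. They cover every $\theta\in[-1,1]^{d-1}$ whose segment meets $V$. Cubes of side $1$ do not qualify, since $U\le s_0$. So a selected cube has a parent that does not qualify. The triple of that parent contains $5Q$, and hence

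$$c_1\varepsilon\le\max_{5Q}U<4\Lambda w^2.\tag{5}$$

Let $\theta_0$ maximize $U$ on $3Q$. A supporting paraboloid at $\theta_0$ shows that, on a half-ball of radius $w$ centered at $\theta_0$,

$$U\ge U(\theta_0)-\Lambda w^2/2\ge c_1\varepsilon/2 .$$

This half-ball lies in $5Q$. It contains $3Q^*$ for some dyadic cube $Q^*$ of side $\rho w$, where $\rho$ depends only on $d$. Put $H=4\Lambda/\rho^2$. By (5), the boxes over $Q$ and $Q^*$ have width at least $c\sqrt\varepsilon$, and they meet $V$ and $V^\varepsilon$ in patches.

Let $\mathcal B$ consist of the boxes over the selected cubes of all charts. Take the chart in which $\sum w^{d-1}$ is largest. By Vitali's covering lemma, a subfamily of its cubes has disjoint sets $5Q$ and carries a fixed fraction of that sum. Let $\mathcal B^*$ consist of the boxes over the corresponding cubes $Q^*$. Then (4) gives (ii). ∎

For each $V$ as in Lemma 4, fix an alternative that holds, together with its boxes. Put $g(V)=c_0\varepsilon$ in case (i), and $g(V)=c_0\varepsilon\sum_{\mathcal B^*}w_B^{d-1}$ in case (ii). This number is not random, and $g(V)\le\nu(V^\varepsilon\setminus V)$. Moreover,

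$$\frac{g(V)^2}{\nu(V)+g(V)}\ge c\min(\varepsilon^2,\varepsilon^{(d+1)/2})\qquad\text{if }V\cap L\ne\emptyset.\tag{6}$$

In case (i) this is clear. In case (ii), let $w$ be the largest width in $\mathcal B$. Then $g\ge c\varepsilon w^{d-1}$ and $\nu(V)+g\le Cw^2g/\varepsilon$. The quotient is therefore at least $c\varepsilon^2w^{d-3}$, and $c\sqrt\varepsilon\le w\le1$.

**LEMMA 5.** *Let $C_1$ be sufficiently large, $t\ge1$, and $\varepsilon=C_1t\varepsilon_n^*\le\varepsilon_0$. With probability at least $1-2e^{-t}$ we have $|\nu_n-\nu|\le\frac14$ on $\mathcal V_r$, and every closed $V\in\mathcal V_r$ with $\nu(V)\le\frac34$ satisfies*

$$\nu_n(V)\le\nu(V)+g(V)/2\le\nu_n(V^\varepsilon).\tag{7}$$

*Proof.* Fix a small constant $\kappa$. By Lemma 4 it suffices to establish two bounds: $|\nu_n-\nu|\le\kappa\varepsilon$ on $\mathcal V_r$, and $|\nu_n-\nu|\le\kappa\varepsilon w^{d-1}$ on every patch of every box of width $w\ge c\sqrt\varepsilon$. The first gives (7) in case (i). In case (ii) the second gives $|\nu_n(V)-\nu(V)|\le g/4$ and $\nu_n(V^\varepsilon\setminus V)\ge3g/4$, which imply (7).

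The first bound follows from Lemma 3. For the second, apply Lemma 2 in each box with $m=\max(2,Cnw^{d+1})$, and with $t_w=t+C\log(2/w)$ in place of $t$. The failure probabilities add up to at most $e^{-t}$. It remains to compare $m\varepsilon_m+\sqrt{mt_w}+t_w$ with $n\varepsilon w^{d-1}$.

By the definition of $\varepsilon_n^*$,

$$n\varepsilon^{(d+1)/2}\ge cC_1t\log n,\qquad n\varepsilon^2\ge cC_1t.\tag{8}$$

Since $t_w\le Ct\log n$, it follows that $t_w\le(C/C_1)\,n\varepsilon w^{d-1}$. This settles the case $m=2$. Otherwise $m\varepsilon_m\le Cn\varepsilon_nw^{d-1}\le(C/C_1)\,n\varepsilon w^{d-1}$, and

$$\frac{mt_w}{(n\varepsilon w^{d-1})^2}\le\frac{Ct_ww^{3-d}}{n\varepsilon^2}\le\frac C{C_1}.$$

In the last step we use $wt_w\le Ct$ and (8) if $d=2$, and $w\ge c\sqrt\varepsilon$ and (8) if $d\ge3$. All three ratios are small when $C_1$ is large. ∎

We turn to the examples. Call a finite family $\mathcal F$ of $C^1$ functions on $\mathbb R^{d-1}$ *admissible* if its members vanish for $|\theta|\ge\frac18$, have $\frac14$-Lipschitz gradients, and satisfy

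$$u(\theta)=v(\theta)\ \Longrightarrow\ \nabla u(\theta)=\nabla v(\theta)\qquad(u,v\in\mathcal F).\tag{9}$$

Write $A_u=\{(\theta,s)\in\mathbb R^d:s\le u(\theta)\}$. In the next two lemmas $\mu$ is uniform on $K_0$. The first makes all the sets $A_u$ optimal in (1) at the same time.

**LEMMA 6.** *For every admissible $\mathcal F$ there is a map $T$ with $|T(x)-x|=1$ such that the image $\nu$ of $\mu$ under $T$ satisfies $(\mu,\nu)\in\mathcal P$, $W(\mu,\nu)=1$, and $\nu(A_u^1)=\mu(A_u)$ for all $u\in\mathcal F$.*

*Proof.* Adjoin the constants $\pm\frac18$ to $\mathcal F$, and close the family under maxima and minima. The result is a finite lattice $\mathcal L$. Near any point, a member of $\mathcal L$ takes its values from generators that agree with it at that point. By (9), it is therefore $C^1$, with $\frac14$-Lipschitz gradient.

Let $u$ be any function with $\frac14$-Lipschitz gradient. Then $A_u^1$ is the subgraph of

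$$\hat u(\eta)=\max_{|\theta-\eta|\le1}\Big[u(\theta)+\sqrt{1-|\eta-\theta|^2}\Big].$$

The bracket is strictly concave in $\theta$. Its maximum is attained at its only critical point, which is determined by

$$\eta=G_u(\theta):=\theta-\frac{\nabla u(\theta)}{\sqrt{1+|\nabla u(\theta)|^2}}.$$

The map $G_u$ differs from the identity by a $\frac14$-Lipschitz map, so it is a bi-Lipschitz homeomorphism. For $u,v\in\mathcal L$, the critical point for $\min(u,v)$ is critical, with the same value, for $u$ or for $v$. Hence

$$\widehat{\min(u,v)}=\min(\hat u,\hat v).\tag{10}$$

Take a maximal chain $-\frac18=u_0\le\dots\le u_k=\frac18$ in $\mathcal L$. Fix $i$, and put $v_\lambda=(1-\lambda)u_i+\lambda u_{i+1}$ for $0<\lambda<1$. On the cell $\{u_i<s<u_{i+1}\}$ define

$$T(\theta,v_\lambda(\theta))=(\eta,\hat v_\lambda(\eta)),\qquad \eta=G_{v_\lambda}(\theta).$$

Outside all the cells put $T(x)=x+e_d$. Every point is moved by exactly $1$.

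Since the maximizer is unique, $\partial_\lambda\hat v_\lambda(\eta)=(u_{i+1}-u_i)(\theta)$. The volume element of the cell is $(u_{i+1}-u_i)(\theta)\,d\theta\,d\lambda$. That of $\{\hat u_i<s<\hat u_{i+1}\}$ is $\partial_\lambda\hat v_\lambda(\eta)\,d\eta\,d\lambda$. Thus $T$ sends volume on the first set to a measure comparable to volume on the second, with constants depending only on $d$.

Outside the cylinder $\{|\theta|\le\frac18,|s|\le\frac18\}$ the map $T$ is the translation by $e_d$, and it sends the cylinder into its translate. So $(\mu,\nu)\in\mathcal P$. Also $W(\mu,\nu)=1$, because $-e_d$ is at distance $1$ from $K_0+e_d$.

Let $u\in\mathcal F$. By maximality of the chain, $\max(u_i,\min(u,u_{i+1}))$ equals $u_{i+1}$ or $u_i$. In the first case the $i$th cell lies in $A_u$, and its image lies in $A_u^1$. In the second case the cell misses $A_u$, and by (10) the set $\{\hat u_i<s<\hat u_{i+1}\}$ misses $A_u^1$. Adding over the cells and the two regions $|s|>\frac18$ gives $\nu(A_u^1)=\mu(A_u)$. ∎

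**LEMMA 7.** *For every large $n$ there is an admissible $\mathcal F$ with*

$$E\max_{u\in\mathcal F}\,[\mu_n(A_u)-\mu(A_u)]_+\ge c\varepsilon_n .$$

*Proof.* For $d=2$, take $\mathcal F=\{0\}$ and use the central limit theorem.

For $d\ge3$, fix a cube $Q_0\subset\{|\theta|\le\frac18\}$. To a subcube $Q$ of side $w$ and center $\theta_Q$ attach the bump

$$\beta_Q(\theta)=\delta w^2\Big(\frac14-\frac{|\theta-\theta_Q|^2}{w^2}\Big)_+^2 .$$

It is supported in the ball inscribed in $Q$, its maximum is $\delta w^2/16$, and its gradient is $2\delta$-Lipschitz.

Let $d\ge4$ and $\delta=\frac18$. Divide $Q_0$ into an even number $k$ of equal cubes, so that the regions $R_Q=\{0<s\le\beta_Q(\theta)\}$ have a common mass $q\in[c/n,1/(2n)]$. Then $w$ has order $n^{-1/(d+1)}$, and $kq$ has order $\varepsilon_n$. Let $\mathcal F$ consist of the sums of all subsets of the bumps. Choosing the bumps whose regions have an excess of sample points gives a mean of

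$$\sum_QE[\mu_n(R_Q)-q]_+=\sum_QE[q-\mu_n(R_Q)]_+\ge kq(1-q)^n\ge c\varepsilon_n .$$

Now let $d=3$. Fix a large integer $M$, and put

$$J=\Big\lfloor\frac{\log n}{8\log M}\Big\rfloor,\qquad \delta=c_2J^{-1/2},$$

with $c_2$ small. For $k=1,\dots,J$, divide $Q_0$ into $M^{2k}$ squares of side $w_k$. Call a square of level $k$ *good* if its distance from the inscribed circle of each ancestor is at least $2w_k$. The proportion of squares that are not good is at most $C\sum_{i\ge1}M^{-i}\le\frac12$.

On a good square of level $k$, the bump of an ancestor either vanishes identically or is at least $\delta w_k^2$. The bumps of all levels $\ge k$ add up to at most $\delta w_k^2/12$. Consequently,

$$\sum_{Q'\text{ good, finer than }Q}\beta_{Q'}(\theta)\le\frac{\beta_Q(\theta)}{12}\qquad\text{whenever }\beta_Q(\theta)>0.\tag{11}$$

Let $\mathcal F$ consist of those sums $\sum\xi_Q\beta_Q$, over good squares and with $\xi_Q\in\{-1,0,1\}$, whose gradient is $\frac14$-Lipschitz. If two sums differ in the coefficient of a bump that is positive at $\theta$, then (11), applied to the coarsest such bump, shows that their values at $\theta$ differ. If they do not, their gradients at $\theta$ agree. So $\mathcal F$ is admissible.

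Replace the sample by a Poisson process of intensity $n\mu$, and let $S$ denote its centered counts. The two can be coupled so that they differ by at most $\sqrt n$ points on average, which is negligible here.

Starting from $u_0=0$, construct $u_k$ as follows. A square $Q$ of level $k$ is *used* if it is good and $\|\nabla^2u_{k-1}\|\le\frac18$ on $Q$. For a used square, observe the number $Z_Q$ of points in the window

$$\{u_{k-1}+\tfrac13\beta_Q<s<u_{k-1}+\tfrac23\beta_Q\}.$$

Put $\xi_Q=1$ or $-1$ according as $Z_Q$ is above or below its median, breaking ties at random so that both signs have probability $\frac12$. Set $u_k=u_{k-1}+\sum\xi_Q\beta_Q$, the sum being over the used squares of level $k$. Since $2\delta\le\frac18$, all the $u_k$ belong to $\mathcal F$.

By (11), the regions between $u_{k-1}-\beta_Q$ and $u_{k-1}+\beta_Q$ miss all windows observed at earlier levels. Given those observations, the process in these regions is therefore still Poisson.

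In particular, at the center of a good square of level $k$, the matrix $\nabla^2u_{k-1}$ is a sum of martingale differences. Its second moment is at most $CJ\delta^2=Cc_2^2$. Its oscillation on the square is at most $C\delta\sum_iM^{-i}$, since no ancestor's circle crosses the square. For small $c_2$, each good square is thus used with probability at least $\frac12$.

For a used square, $Z_Q$ has conditional mean $m_Q\ge cn\delta w_k^4\ge1$. The points outside its window are conditionally independent of $\xi_Q$. So the conditional mean contribution of the square to $S(A_{u_k})-S(A_{u_{k-1}})$ is

$$E[(Z_Q-m_Q)1_{\{\xi_Q=1\}}]=\tfrac12E|Z_Q-\operatorname{med}Z_Q|\ge c\sqrt{n\delta}\,w_k^2 .$$

Adding over squares and levels, we obtain $ES(A_{u_J})\ge cJ\sqrt{n\delta}\ge c\sqrt n(\log n)^{3/4}$. ∎

The two theorems now follow.

*Proof of Theorem 1.* (a) By (1) and the symmetry of $z$, replacing one measure at a time gives, for all $D\ge r$,

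$$|z(\mu_n,\nu_n,D)-z(\mu,\nu,D)|\le\sup_{\mathcal V_r}|\mu_n-\mu|+\sup_{\mathcal V_r}|\nu_n-\nu| .$$

Apply Lemma 3 and integrate the tail.

(b) Take $\mathcal F$ from Lemma 7 and $\nu$ from Lemma 6. Given the $X_i$, let $u$ maximize $\mu_n(A_u)-\mu(A_u)$, and call the maximum $\Gamma$. The conditional mean of $\nu_n(A_u^1)$ is $\mu(A_u)$. By (1), the conditional mean of $1-z(\mu_n,\nu_n,1)$ is at least $\Gamma_+$, and $E\Gamma_+\ge c\varepsilon_n$.

(c) We use moment matching, as in [5]. In the example for $d\ge4$, group the regions $R_Q$ in pairs. For $\omega\in[-\frac12,\frac12]^{k/2}$, obtain $\mu_\omega$ by multiplying the density of $\mu$ by $1+\omega_i$ and $1-\omega_i$ on the two regions of the $i$th pair. Then

$$z(\mu_\omega,\nu,1)=1-q\sum_i|\omega_i| .$$

Indeed, transporting $\min(\mu_\omega,\mu)$ by $T$ gives one inequality. The other follows from (1) with $A=A_u$, where $u$ is the sum of the bumps whose regions have gained mass.

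Let $\ell=\lceil\log n\rceil$. There are two laws on $[-\frac12,\frac12]$ with the same moments up to order $\ell$, whose first absolute moments differ by at least $c/\ell$ [5]. Draw the $\omega_i$ independently from one or the other. The two means of $z$ differ by at least $ckq/\ell$. The standard deviations are at most $q\sqrt k=o(kq/\ell)$.

Where each pair of regions contains at most $\ell$ sample points, the likelihood is a polynomial of degree at most $\ell$ in each $\omega_i$. The two mixture laws of the data therefore agree on that event. Its complement has probability at most $k/(\ell+1)!$, which tends to zero. An estimator whose mean error was always below a small multiple of $kq/\ell$ would distinguish the two mixtures with error probability at most $\frac14$. This is impossible for large $n$. ∎

*Proof of Theorem 2.* (a) Write $D=W(\mu,\nu)$ and $W_n=W(\mu_n,\nu_n)$. We use Lemma 5 for both measures, with $r/2$ in place of $r$ and with $\varepsilon_0\le r/4$. Let $t\ge1$ and $\varepsilon=C_1t\varepsilon_n^*\le\varepsilon_0$. We shall show that

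$$P(|W_n-D|>3\varepsilon)\le Ce^{-t}.\tag{12}$$

Since always $|W_n-D|\le\operatorname{diam}K+\operatorname{diam}L$, integrating (12) proves (a).

Using an optimal coupling, give each $X_i$ a partner $Y_i'$ within distance $D$, so that the $Y_i'$ form an independent sample from $\nu$. Call its empirical measure $\nu_n'$. Give the $Y_i$ partners $X_i'$ in the same way. Assume that the conclusions of Lemma 5 hold for all four samples.

Suppose $W_n>D+\varepsilon$. By (1) there are finite sets $A,A'$, at distance greater than $D+\varepsilon$, with $\mu_n(A)+\nu_n(A')>1$. By symmetry we may assume $\nu_n(A')>\frac12$. Then $V=A^D$ has $\nu_n(V)<\frac12$, so $\nu(V)\le\frac34$. Applying (7) to $\nu_n'$ and to $\nu_n$, we get

$$\mu_n(A)\le\nu_n'(V)\le\nu(V)+g(V)/2\le\nu_n(V^\varepsilon)\le1-\nu_n(A'),$$

a contradiction. Hence $W_n\le D+\varepsilon$.

For the other direction, (1) provides nonrandom compact sets $A\subset K$ and $A'\subset L$, at distance greater than $D-\varepsilon$, with $\mu(A)+\nu(A')>1$. Again we may assume $\nu(A')>\frac12$. Put $V=A^{D-2\varepsilon}$. Then $\nu(V)<\frac12$ and

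$$\mu(A)>\nu(V^\varepsilon)\ge\nu(V)+g(V).$$

If $V$ meets $L$, Chernoff's inequality together with (6) and (8) gives

$$P\big(\mu_n(A)\le\nu(V)+g(V)/2\big)\le\exp\Big(-\frac{n\,g(V)^2}{8(\nu(V)+g(V))}\Big)\le e^{-t}.$$

Outside this event $\mu_n(A)>\nu_n(V)$ by (7), and so $W_n>D-2\varepsilon$.

If $V$ misses $L$, take $a\in A$, and let $e$ be the unit vector pointing to $a$ from the nearest point of $L$. By convexity of $L$, every point of the half-space $\{x:(x-a)\cdot e\ge-\varepsilon\}$ is farther than $D-3\varepsilon$ from $L$. Since $\partial K$ is $C^2$, the body $K$ is a union of balls of a fixed radius. The half-space contains a cap of height $\varepsilon$ of one of them, so its $\mu$-mass is at least $c\varepsilon^{(d+1)/2}$. By (8) it contains some $X_i$ with probability at least $1-e^{-t}$, and then $W_n>D-3\varepsilon$. This proves (12).

(b) Let $d\le3$. Condition on the $X_i$, and take $u$ and $\Gamma$ as in the proof of Theorem 1(b). Suppose $\Gamma>0$. Since $\hat u$ is uniformly Lipschitz, $\nu(A_u^{1+h})\le\mu(A_u)+Ch$ for $h>0$. With $h=c\Gamma$ and $c$ small, the number $p=\nu(A_u^{1+h})$ is less than $\mu_n(A_u)$, and it is bounded away from $0$ and $1$. By the Berry–Esseen theorem, $\nu_n(A_u^{1+h})\le p$ with probability at least $\frac13$. In that event $W_n>1+h$ by (1). Hence

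$$E|W_n-1|\ge cE\Gamma_+\ge c\varepsilon_n .$$

Let $d\ge4$ and take the concentric balls. The map $x\mapsto2x$ gives $W\le1$, and the points of the outer sphere give $W\ge1$. Put $h=c\varepsilon_n^*$ with $c$ small. For large $n$ the unit ball has at least $\sqrt n$ disjoint caps $\{x\cdot e\ge1-2h\}$, each of mass at most $(\log n)/(4n)$.

The expected number of empty caps tends to infinity, and the events that they are empty are pairwise negatively correlated. By Chebyshev's inequality some cap is empty with probability tending to one. Given its direction $e$, the independent sample from $\nu$ has a point in $\{y\cdot e\ge2-h\}$ with probability tending to one. That point is farther than $1+h$ from every $X_i$, so $W_n\ge1+h$. ∎

## 3. APPLICATIONS

Table I compares the orders of error. For the grid of [1] with $n$ cells, the gap between the two bounds can be as large as $n^{-1/d}$. To see this, take the uniform measures on $[0,1]^d$ and on its translate by $2e_1$, with $D=\frac32$ and mesh $\delta=1/(2k)$. Then $z=\frac12$, while the upper program permits a shift by $D+\delta$ and so has value at least $\frac12+\delta$. Thus sampling matches the order of the grid bounds in the plane and improves on it for $d\ge3$.

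**TABLE I**

| $d$ | $z$, gap of grid bounds | $z$, Theorem 1 | $W$, triangle inequality | $W$, Theorem 2 |
|---|---|---|---|---|
| $2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}(\log n)^{3/4}$ | $n^{-1/2}$ |
| $3$ | $n^{-1/3}$ | $n^{-1/2}(\log n)^{3/4}$ | $(\log n/n)^{1/3}$ | $n^{-1/2}(\log n)^{3/4}$ |
| $\ge4$ | $n^{-1/d}$ | $n^{-2/(d+1)}$ | $(\log n/n)^{1/d}$ | $(\log n/n)^{2/(d+1)}$ |

In the plane the error in $z$ also has a limit law; compare the theorem of Bolthausen [3] for convex sets. Let $\mathcal C$ be the class of pairs $(U,V)$ with $V=A^D$, $A$ closed, and $U=(\mathbb R^2\setminus V)^D$.

**COROLLARY 1.** *Let $d=2$ and $D>0$, and let $\mu,\nu$ have bounded densities with bounded support. Put $z=z(\mu,\nu,D)$. Then $\sqrt n\,[z(\mu_n,\nu_n,D)-z]$ converges in law to*

$$\lim_{h\downarrow0}\ \inf\{\mathbb G_\mu(U)+\mathbb G_\nu(V):(U,V)\in\mathcal C,\ \mu(U)+\nu(V)\le z+h\},$$

*where $\mathbb G_\mu$ and $\mathbb G_\nu$ are independent Brownian bridges for $\mu$ and $\nu$, indexed by $\mathcal V_D$.*

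*Proof.* For $(U,V)\in\mathcal C$, every pair with $|x-y|\le D$ has $x\in U$ or $y\in V$. Also $U$ misses $A$. By (1), for any two probability measures $z$ is thus the infimum over $\mathcal C$ of $f(U,V)=\mu(U)+\nu(V)$.

The brackets in the proofs of Lemmas 2 and 3 show that $\mathcal V_D$ has $L^2$ bracketing entropy at most $C/\eta$ at scale $\eta$. The square root of this bound is integrable at zero, so $\mathcal V_D$ is a Donsker class [20].

On bounded functions $g$ on $\mathcal C$, the functionals $g\mapsto\sqrt n\,[\inf(f+g/\sqrt n)-\inf f]$ are $1$-Lipschitz in the uniform norm. They converge pointwise to $\lim_{h\downarrow0}\inf\{g:f\le z+h\}$. The extended continuous mapping theorem [20] finishes the proof. ∎

The last application concerns the isotropic discrepancy studied by Stute [18]. In $\mathbb R^3$, Dudley [8] obtained a lower bound of $n^{-1/2}(\log n)^{1/2}$, up to powers of $\log\log n$, while ordinary chaining with the bound of [4] gives the upper bound $n^{-1/2}\log n$. We are not aware of an earlier determination of the power of the logarithm.

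**COROLLARY 2.** *If $\mu$ is uniform on a convex body in $\mathbb R^3$, then for large $n$,*

$$c\,\frac{(\log n)^{3/4}}{\sqrt n}\le E\sup_{G\text{ convex}}|\mu_n(G)-\mu(G)|\le C\,\frac{(\log n)^{3/4}}{\sqrt n}.$$

*Proof.* A convex set lies between its interior and its open neighborhoods, whose masses are arbitrarily close to its own. It therefore suffices to consider open convex sets. Their complements belong to $\mathcal V_1$, so Lemma 3 gives the upper bound.

For the lower bound, rescale and translate so that the body contains $K_0$. The map $(\theta,s)\mapsto(\theta,s+|\theta|^2)$ preserves volume. The transformed sample thus has constant density on the cylinder $\{|\theta|\le\frac18,|s|\le\frac18\}$, which is all that the proof of Lemma 7 uses. The preimage of $A_u$ is $\{s\le u(\theta)-|\theta|^2\}$, and this set is convex for every $u\in\mathcal F$. ∎
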